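# A Short Proof of the Convergence Theorem for the D.C. Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the primal-dual convergence theorem for the simplified d.c. algorithm (DCA), as stated by Le Thi Hoai An and Pham Dinh Tao. The d.c. components are arbitrary proper lower semicontinuous convex functions on $\mathbb R^n$, and the iterates are assumed to exist. The primal and dual objectives lie between two Lagrangians, the upper one lower semicontinuous and the lower one upper semicontinuous. When the optimal value is finite, these Lagrangians must meet at each limit point of the primal-dual sequence. This shows in one step that the point is critical and that it attains the limit of the objective values. We also shorten the proof of finite convergence for polyhedral programs with fixed subgradient choices, the choice for the polyhedral component being natural.

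**Key words:** D.c. optimization, DCA, Fenchel gap, critical point, polyhedral d.c. program, indefinite quadratic problem.

## 1. Introduction

Let $H$ be a symmetric $(n\times n)$ matrix, $l\in\mathbb R^n$, and $K\subset\mathbb R^n$ a nonempty polytope. Once $H$ is split into two semidefinite parts, the problem

$$(\mathrm{IQP})\quad \min\Big\{F(x)=\tfrac12\langle Hx,x\rangle+\langle l,x\rangle : x\in K\Big\}$$

becomes an instance of the d.c. program

$$(\mathrm P)\quad \alpha=\inf\{f(x)=g(x)-h(x):x\in\mathbb R^n\},$$

where $g$ and $h$ are proper, lower semicontinuous and convex. Le Thi Hoai An and Pham Dinh Tao [1] treat (IQP) by the simplified DCA,

$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\partial g^*(y^k)\qquad(k\ge0).\tag{1}$$

Their analysis rests on the convergence theorem [1, Theorem 6]. It bounds the decrease of the primal and dual objectives and describes the steps with no decrease. For finite $\alpha$ and bounded iterates, it also asserts that all limit points are critical and attain the limiting value. Their results on polyhedral programs [1, Theorems 8 and 9] are deduced from it.

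The theorem refines results of Pham Dinh Tao [10] and is not proved in [1]. Full proofs appear in [11, 12]. As we recall them, these first establish criticality of a limit point, and then prove separately that the values of the components converge, using an auxiliary continuity lemma. The familiar short proof (see e.g. Niu [8, Theorem 3.4]) uses $x^{k+1}-x^k\to0$ and the closed graph of the subdifferential. It needs a strongly convex component and gives criticality only. Gratton and Toint [6] simplify the complexity analysis in the smooth, strongly convex case. That the decrease is exactly a sum of Bregman divergences or gaps is also known; see Faust, Fawzi and Saunderson [5] and Oikonomidis, Laude and Patrinos [9].

Our aim is to prove the whole theorem from Fenchel's inequality and semicontinuity. We use the two functions

$$L(x,y)=g(x)+h^*(y)-\langle x,y\rangle,\qquad M(x,y)=\langle x,y\rangle-h(x)-g^*(y).$$

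Neither is new. To our recollection, Lagrangians of both kinds occur in Auchmuty's work [2, 3] on Toland's duality [14]. Banert and Boţ [4] use $L$ as a merit function for a proximal method, with separate arguments for criticality and for the value at a limit point. The step we have not seen elsewhere is to use $L$ and $M$ together. If $\beta$ is the limit of the objective values, then at a limit point $(x^*,y^*)$

$$\beta\le M(x^*,y^*)\le L(x^*,y^*)\le\beta,$$

and this one line replaces the limit-point analysis.

Section 2 contains the proof, followed by the polyhedral case. Section 3 returns to (IQP). No result of [1] is used.

## 2. D.c. Duality and the Convergence of DCA

Let $X=\mathbb R^n$, and let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions on $X$. Throughout, $g,h\in\Gamma_0(X)$ and $+\infty-(+\infty)=+\infty$. The dual objective is $f^\circ=h^*-g^*$.

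We call $\varphi$ *$\rho$-convex* if $\varphi-\frac\rho2\|\cdot\|^2$ is convex, and write $\rho(\varphi)$ for the supremum of such $\rho\ge0$.

### 2.1. Fenchel gaps and the two Lagrangians

For $\varphi\in\Gamma_0(X)$ put

$$E_\varphi(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle .$$

We use the following textbook facts [13, Theorems 12.2 and 23.5]: $\varphi^*\in\Gamma_0(X)$, $\varphi^{**}=\varphi$, $E_\varphi\ge0$, and

$$E_\varphi(x,y)=0\iff y\in\partial\varphi(x)\iff x\in\partial\varphi^*(y).\tag{2}$$

We say that $(x,y)$ is a *critical pair* if $E_g(x,y)=E_h(x,y)=0$. By (2), this means

$$y\in\partial g(x)\cap\partial h(x),\quad\text{or equivalently}\quad x\in\partial g^*(y)\cap\partial h^*(y).$$

Thus $x$ is a critical point of $g-h$, and $y$ is a critical point of $h^*-g^*$.

The function $L$ is lower semicontinuous and never equals $-\infty$. The function $M$ is upper semicontinuous and never equals $+\infty$. From the definitions,

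$$L-M=E_g+E_h\ge0\quad\text{on }X\times X.\tag{3}$$

Moreover, whenever $h(x)$, $g^*(y)$ and $h^*(y)$ are finite,

$$L(x,y)=f(x)+E_h(x,y)=f^\circ(y)+E_g(x,y),\qquad M(x,y)=f^\circ(y)-E_h(x,y).\tag{4}$$

The next lemma is the usual quadratic growth estimate.

**LEMMA 1.** *Let $\varphi\in\Gamma_0(X)$ be $\rho$-convex, let $\varphi^*$ be $\rho^*$-convex, and let $E_\varphi(u,v)=0$. Then for all $x,y\in X$,*

$$E_\varphi(x,v)\ge\tfrac\rho2\|x-u\|^2,\qquad E_\varphi(u,y)\ge\tfrac{\rho^*}2\|y-v\|^2 .$$

*Proof.* The function $\psi=E_\varphi(\cdot,v)$ is nonnegative and $\rho$-convex, and $\psi(u)=0$. Hence, for $0<t<1$,

$$0\le\psi((1-t)u+tx)\le t\,\psi(x)-\tfrac\rho2\,t(1-t)\|x-u\|^2 .$$

Divide by $t$ and let $t\downarrow0$. The second inequality is the first one applied to $\varphi^*$. □

### 2.2. The convergence theorem

Let $\rho_1,\rho_2,\rho_1^*,\rho_2^*\ge0$ be any reals such that $g,h,g^*,h^*$ are respectively $\rho_1$-, $\rho_2$-, $\rho_1^*$- and $\rho_2^*$-convex. Zero is always allowed. For sequences satisfying (1), write $dx^k=x^{k+1}-x^k$ and $dy^k=y^{k+1}-y^k$, with $y^{-1}=y^0$. Put

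$$A_k=\tfrac12\max\{\rho_1\|dx^k\|^2,\ \rho_1^*\|dy^{k-1}\|^2\},\qquad B_k=\tfrac12\max\{\rho_2\|dx^k\|^2,\ \rho_2^*\|dy^k\|^2\}.$$

**THEOREM 1.** ([1, Theorem 6]) *Let $\{x^k\}$ and $\{y^k\}$ satisfy (1).*

*(i) For every $k\ge0$,*

$$f(x^{k+1})\le f^\circ(y^k)-B_k\le f(x^k)-A_k-B_k .$$

*One has $f(x^{k+1})=f(x^k)$ if and only if $x^k\in\partial g^*(y^k)$ and $y^k\in\partial h(x^{k+1})$. When this happens:*

- *$f(x^{k+1})=f^\circ(y^k)$, and $(x^k,y^k)$ and $(x^{k+1},y^k)$ are critical pairs;*
- *$[x^k,x^{k+1}]\subset\partial g^*(y^k)\cap\partial h^*(y^k)$;*
- *$(\rho_1+\rho_2)dx^k=\rho_1^*dy^{k-1}=\rho_2^*dy^k=0$. In particular, $x^{k+1}=x^k$ if $\rho(g)+\rho(h)>0$, $y^k=y^{k-1}$ if $\rho(g^*)>0$, and $y^{k+1}=y^k$ if $\rho(h^*)>0$.*

*(ii) For every $k\ge0$,*

$$f^\circ(y^{k+1})\le f(x^{k+1})-A_{k+1}\le f^\circ(y^k)-B_k-A_{k+1}.$$

*One has $f^\circ(y^{k+1})=f^\circ(y^k)$ if and only if $x^{k+1}\in\partial g^*(y^{k+1})$ and $y^k\in\partial h(x^{k+1})$. When this happens:*

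- *$f^\circ(y^{k+1})=f(x^{k+1})$, and $(x^{k+1},y^k)$ and $(x^{k+1},y^{k+1})$ are critical pairs;*
- *$[y^k,y^{k+1}]\subset\partial g(x^{k+1})\cap\partial h(x^{k+1})$;*
- *$(\rho_1^*+\rho_2^*)dy^k=\rho_2dx^k=\rho_1dx^{k+1}=0$. In particular, $y^{k+1}=y^k$ if $\rho(g^*)+\rho(h^*)>0$, $x^{k+1}=x^k$ if $\rho(h)>0$, and $x^{k+2}=x^{k+1}$ if $\rho(g)>0$.*

*(iii) If $\alpha$ is finite, then $\{f(x^k)\}$ and $\{f^\circ(y^k)\}$ decrease to a common limit $\beta\ge\alpha$, and*

$$E_g(x^k,y^k)\to0,\qquad E_h(x^{k+1},y^k)\to0 .$$

*Furthermore, $dx^k\to0$ if $\rho(g)+\rho(h)>0$, and $dy^k\to0$ if $\rho(g^*)+\rho(h^*)>0$.*

*(iv) Let $\alpha$ be finite, and let $(x^k,y^k)\to(x^*,y^*)$ along a subsequence. Then $(x^*,y^*)$ is a critical pair, $f(x^*)=f^\circ(y^*)=\beta$, and along that subsequence*

$$\lim\,\{g(x^k)+g^*(y^k)\}=\lim\,\langle x^k,y^k\rangle .$$

*If both sequences are bounded, every limit point of $\{x^k\}$ or of $\{y^k\}$ is a component of such a pair.*

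*Proof.* By (2), the iteration (1) says that

$$E_h(x^k,y^k)=0=E_g(x^{k+1},y^k).\tag{5}$$

In particular $h(x^k)$, $g^*(y^k)$, $h^*(y^k)$ and $g(x^{k+1})$ are finite for all $k$. Denote the two remaining gaps by

$$a_k=E_g(x^k,y^k),\qquad b_k=E_h(x^{k+1},y^k).$$

Evaluating (4) at $(x^k,y^k)$ and at $(x^{k+1},y^k)$ gives

$$f(x^k)=f^\circ(y^k)+a_k,\qquad f^\circ(y^k)=f(x^{k+1})+b_k,\tag{6}$$

where only $f(x^0)$ and $a_0$ can be infinite.

By (5), $E_g(\cdot,y^k)$ vanishes at $x^{k+1}$ and, for $k\ge1$, $E_g(x^k,\cdot)$ vanishes at $y^{k-1}$. Likewise, $E_h(\cdot,y^k)$ vanishes at $x^k$ and $E_h(x^{k+1},\cdot)$ vanishes at $y^{k+1}$. Lemma 1 therefore gives

$$a_k\ge A_k,\qquad b_k\ge B_k.\tag{7}$$

*(i) and (ii).* The inequalities follow from (6) and (7). By (6), equality of the values means $a_k=b_k=0$ in (i), and $b_k=a_{k+1}=0$ in (ii). By (2), these are the stated inclusions.

Now (5) shows that the indicated pairs are critical, and (6) gives the equal values. The segment inclusions hold because subdifferentials are convex. The remaining assertions follow from (7), since each constant $\rho_i$ or $\rho_i^*$ can be chosen positive when the corresponding modulus is positive.

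*(iii).* By (6),

$$f(x^0)\ge f^\circ(y^0)\ge f(x^1)\ge f^\circ(y^1)\ge\cdots\ge\alpha .$$

This sequence converges to some finite $\beta\ge\alpha$, so its consecutive differences $a_k,b_k$ tend to $0$. By (7), so do $A_k$ and $B_k$.

*(iv).* By (4) and (5), $L(x^k,y^k)=f(x^k)$ and $M(x^k,y^k)=f^\circ(y^k)$. Both tend to $\beta$. Since $M$ is upper semicontinuous and $L$ is lower semicontinuous, (3) yields

$$\beta\le M(x^*,y^*)\le L(x^*,y^*)\le\beta.\tag{8}$$

Thus $L=M=\beta$ at $(x^*,y^*)$. By (3), both gaps vanish there, so the pair is critical and $g(x^*),h(x^*),g^*(y^*),h^*(y^*)$ are finite. Then (4) gives $f(x^*)=f^\circ(y^*)=\beta$.

Finally, $g(x^k)+g^*(y^k)=\langle x^k,y^k\rangle+a_k$ with $a_k\to0$. The last assertion follows from the Bolzano–Weierstrass theorem. □

**REMARK 1.** Theorem 1 contains all of [1, Theorem 6], read as follows.

(i) Each of $A_k+B_k$ and $B_k+A_{k+1}$ is a maximum of four sums. The estimates in [1] retain three of the four. One term there is printed as $\|dx^k\|$ without its square. This is a misprint, as $g(x)=x^2/2$, $h=0$, $x^0=1/2$ shows.

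(ii) In [1], the vanishing of $(\rho_1+\rho_2)dx^k$ and of the similar terms is listed among the conditions for equality. By (7), it already follows from the two inclusions.

(iii) The limits in the last formula of part (iv) must be taken along the subsequence. For the full sequence they need not exist (Remark 2).

### 2.3. Polyhedral d.c. programs and finite convergence

Fix selections $S$ of $\partial h$ and $T$ of $\partial g^*$, and run DCA with these *fixed choices*:

$$y^k=S(x^k),\qquad x^{k+1}=T(y^k).\tag{9}$$

Following [1], a selection of $\partial\varphi$ is called *natural* if its value at $x$ lies in the relative interior of $\partial\varphi(x)$ and depends only on the set $\partial\varphi(x)$.

A polyhedral function $\varphi$ has only finitely many distinct subdifferentials. Indeed, for $x\in\operatorname{dom}\varphi$ and small $z$, the difference $\varphi(x+z)-\varphi(x)$ is determined by the affine pieces and constraints active at $x$, and these differences determine $\partial\varphi(x)$. Also, $g^*$ is polyhedral whenever $g$ is [13, Theorem 19.2].

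The first result below therefore applies whenever $h$ or $g^*$ is polyhedral and its selection depends only on the subdifferential.

**THEOREM 2.** ([1, Theorem 8]) *Let the sequences satisfy (9), where $S$ or $T$ has finite range. From some index on, $\{x^k\}$ and $\{y^k\}$ are periodic with the same least period $p$, and each takes exactly $p$ values. On this cycle $f(x^k)=f^\circ(y^k)$ is constant and every $(x^k,y^k)$ is a critical pair. If one of $\rho(g),\rho(h),\rho(g^*),\rho(h^*)$ is positive, then $p=1$.*

*Proof.* The sequence $y^{k+1}=S(T(y^k))$ takes finitely many values, so it enters a cycle of $p$ distinct points. Since $S\circ T$ permutes these points, $T$ is injective on them. Hence $x^{k+1}=T(y^k)$ also runs through a cycle of $p$ distinct points. A periodic nonincreasing sequence is constant, so $f(x^{k+1})=f(x^k)$ on the cycle. Theorem 1(i) gives the rest. □

**THEOREM 3.** ([1, Theorem 9]) *Let the sequences satisfy (9). Assume that $h$ is polyhedral and $S$ is natural, or that $g$ is polyhedral and $T$ is natural. Let $N$ be the number of distinct nonempty subdifferentials of $h$ in the first case, and of $g^*$ in the second. Then $(x^k,y^k)$ is one and the same critical pair for all $k\ge N$.*

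*Proof.* Consider the first case. We claim that

$$b_k=0\ \Longrightarrow\ \partial h(x^k)\subset\partial h(x^{k+1}).\tag{10}$$

For $y\in\partial h(x^k)$ we have $E_h(x^{k+1},y)=h(x^{k+1})-h(x^k)-\langle dx^k,y\rangle$. This is a nonnegative affine function of $y$ on $\partial h(x^k)$. If $b_k=0$, it vanishes at the relative interior point $y^k$, and hence on the whole set. By (2), this proves (10).

By the pigeonhole principle, $\partial h(x^i)=\partial h(x^j)$ for some $0\le i<j\le N$. Then $y^i=y^j$, so (6) forces $b_i=\dots=b_{j-1}=0$. By (10),

$$\partial h(x^i)\subset\partial h(x^{i+1})\subset\dots\subset\partial h(x^j)=\partial h(x^i).$$

Thus $y^{i+1}=y^i$. By (9), $y^k$ is constant for $k\ge N-1$ and $x^k$ is constant for $k\ge N$. The resulting pair is critical by (5).

For the second case, apply the first to $(y^k,x^{k+1})$. This is a DCA sequence for $h^*-g^*$, with the roles of $S$ and $T$ exchanged. □

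**REMARK 2.** (i) The idea of closing a cycle of inclusions comes from [1]. The affine argument for (10) replaces Lemma 4 of that paper, and the pigeonhole argument supplies the bound $N$.

(ii) The relative interior condition cannot be dropped. On $\mathbb R^3$ take $g(x)=h(x)=\max\{x_1,x_2,x_3\}$. Let $e_1,e_2,e_3$ be the unit vectors, with $e_4=e_1$, and put $u_i=i(e_i+e_{i+1})$ for $i=1,2,3$. Since $\partial h(u_i)=[e_i,e_{i+1}]$, we may choose $S(u_i)=e_{i+1}$ and $T(e_i)=u_i$. Starting from $u_1$, DCA has period 3. Moreover $\langle x^k,y^k\rangle$ takes the values $1,2,3,1,\dots$, which justifies Remark 1(iii).

## 3. Application to Problem (IQP)

Write $H=H_1-H_2$ with $H_1,H_2$ symmetric positive semidefinite, and let $\chi_K$ be the indicator function of $K$. Take

$$g(x)=\tfrac12\langle H_1x,x\rangle+\langle l,x\rangle+\chi_K(x),\qquad h(x)=\tfrac12\langle H_2x,x\rangle .$$

Then (1) reads

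$$y^k=H_2x^k,\qquad x^{k+1}\in\operatorname{argmin}\Big\{\tfrac12\langle H_1x,x\rangle+\langle l-y^k,x\rangle:x\in K\Big\}.$$

These iterates exist for every $x^0$, because $K$ is compact.

**COROLLARY 1.** *Every limit point $x^*$ of $\{x^k\}$ satisfies $F(x^*)=\lim F(x^k)$ and*

$$\langle Hx^*+l,\,x-x^*\rangle\ge0\qquad\forall x\in K.$$

*If $H_1=0$ and $x^{k+1}$ is chosen as a vertex of $K$ depending only on $y^k$, then $\{x^k\}$ is eventually constant.*

*Proof.* Here $\alpha$ is finite and both sequences are bounded. Theorem 1(iv) gives the value $F(x^*)$ and the inclusion $H_2x^*\in\partial g(x^*)$. So $x^*$ minimizes $\frac12\langle H_1x,x\rangle+\langle l-H_2x^*,x\rangle$ over $K$. The displayed inequality is the first-order condition for this minimum.

In the second situation, $T$ has finite range. The function $h^*$ is a positive definite quadratic form on the range of $H_2$ and equals $+\infty$ elsewhere, so $\rho(h^*)>0$. Theorem 2 gives $p=1$. □

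**Comments**

- The proof of Theorem 1 consists of the identities (6), the growth estimate (7) and the squeeze (8). The first two are known. The saving comes from (8), and from reading the primal and dual statements off the same two gaps.
- Part (iv) needs no strong convexity, no closed graph theorem for subdifferentials, and no lemma on the convergence of $g(x^k)$ or $h(x^k)$.
- As in [1], Theorem 1 asserts neither convergence of the whole sequence of iterates nor local optimality of its limit points.
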